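# Sharp bounds for distributed eigenspace estimation with arbitrary node failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate an $r$-dimensional eigenspace from one round of messages sent by $m$ nodes, a fraction $\alpha$ of which answer arbitrarily. Our algorithm is deterministic, runs in polynomial time and tolerates every $\alpha<1/2$. Its error bound strengthens that of Charisopoulos and Damle, and each of its three terms is optimal up to a constant. For well-conditioned Gaussian PCA in dimension $d$, with $n$ samples per node, $m\le rd$ and $\alpha\le 1/4$, the spectral error is $\tilde O\big(\sqrt{d/(mn)}+\sqrt{\alpha/n}\,(rd/m)^{1/4}\big)$. An inefficient estimator reduces the second term to $\alpha/\sqrt n$. A matching lower bound against low-degree polynomials is evidence that efficient estimators cannot.

## 1 Problem overview and background

When data are spread over many machines, a cheap way to compute principal components is to have each machine send its own leading eigenvectors to a server, once. The server cannot verify these messages, and some may result from hardware faults, contaminated data or an attack. It must therefore gain accuracy by averaging while trusting no individual node.

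Formally, node $i\in[m]$ holds an approximation $A_i$ of a symmetric matrix $A\in\mathbb R^{d\times d}$. The target is the span of the top $r$ eigenvectors $V$ of $A$, which is separated from the rest of the spectrum by a gap $\delta$. Let $G$ be the set of honest nodes, and put
$$
E_{\sf oracle}=\frac1\delta\Big\|\frac1{|G|}\sum_{i\in G}A_i-A\Big\|,\qquad 
E_{\sf high}=\frac1{|G|}\sum_{i\in G}\frac{\|A_i-A\|^2}{\delta^2},\qquad \kappa=\frac{\|A\|}{\delta}.
$$
The main theorem of Charisopoulos and Damle [CD22] gives a randomized algorithm with error of order
$$
E_{\sf oracle}+\kappa^2E_{\sf high}+\sqrt{\Big(\alpha+\frac{\log(1/p)}m\Big)\max(\omega,\sigma_{\sf CD}^2)}. \tag{1}
$$
Here $\omega$ is a tuning parameter, $p$ controls the failure probability, and $\sigma^2_{\sf CD}$ is the norm of the empirical covariance of the honest responses after alignment. That theorem requires $\alpha+6\log(1/p)/m<1/12$ and $\|A_i-A\|\le\delta/8$ for all $i\in G$. We improve on it as follows.

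- **An optimal deterministic bound.** For every $\alpha<1/2$, and with no condition on $\|A_i-A\|$, we obtain error of order $E_{\sf oracle}+E_{\sf high}/(1-2\alpha)+\sigma\sqrt{\alpha/(1-2\alpha)}$, where $\sigma^2$ is a finer notion of variance (Theorem 1). No estimator improves any of these terms (Theorem 2).
- **A new rate for distributed PCA.** For subgaussian data of effective rank $r_\star$, the variance is at most $(\kappa^2/n)(1+\sqrt{rr_\star/m}+r_\star/m)$, up to logarithms (Theorem 3). The square root is what separates our method from filters based on covariance matrices.
- **Statistical and computational limits.** The local eigenvectors suffice to reach the minimax rate (Theorem 4). The extra term in our polynomial-time rate matches a low-degree lower bound, which holds even given all the raw data (Theorem 5).

### 1.1 Related work

**Distributed eigenspace estimation.** Fan et al. [FWWZ19] average the local spectral projectors, and show that the resulting eigenspace is unbiased under a symmetry condition. We use both ideas. The alternative is to align the local bases before averaging [CBD21], and this is the method made robust in [CD22].

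**Robust distributed PCA.** Singh and Vaswani [SV23] return the response nearest to the geometric median of the projectors, which recovers the accuracy of one node. The closest recent work is that of Liu and Weng [LW26], who treat heterogeneous tasks in the Frobenius norm for $\alpha\le1/4$. Their Huber-loss aggregation has a contamination term of order $\alpha\kappa\sqrt{r(r_\star+\log m)/n}$, which for constant $\alpha$ is again the error of one node. Their second estimator improves the dimension dependence of this term for elliptical data. It takes full sample covariance matrices as input and maximizes a matrix depth, for which we know no polynomial-time method.

**Robust mean estimation.** We use a weighted version of the filter of [DKK+17]. Running it with a convex relaxation, in order to handle a non-Euclidean norm, follows [SCV18]. In the Euclidean case the filter has breakdown point $1/2$ [ZJS22], and Chen, Sridharan and Steurer [CSS24] attained the optimal factor $\sqrt{\alpha/(1-2\alpha)}$ by a sum-of-squares program, given a variance bound. Our selection step is a minimum-distance rule in the style of [Yat85]. Combining outliers with perturbations that are small on average is studied in [NGS24].

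**Sum-of-squares certificates and hardness.** Our variance bound borrows the Kronecker flattening used for tensor PCA in [HSS15]. It also borrows the observation of [DHPT24] that Talagrand's comparison theorem controls pseudo-moments of subgaussian vectors. Theorem 5 uses the low-degree method [KWB19]. Imbalanced Gaussian mixtures are known hard instances for robust estimation of vector means [BB20, CDMM26].

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb O_{d,r}$ for the $d\times r$ matrices with orthonormal columns. The subspace distance is $\operatorname{dist}(U,V)=\|UU^\top-VV^\top\|=\|(I-UU^\top)V\|$. The average over $i\in S$ is $\operatorname{avg}_S$, and $\bar Y_S=\operatorname{avg}_SY_i$. The subscript is dropped when $S=G$. We abbreviate
$$\eta=1-2\alpha,\qquad E_i=A_i-A,\qquad P=VV^\top,\qquad P_\perp=I-P .$$
The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms.

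## 2 Robust distributed eigenspace estimation

**Assumption 1 (Corruption model).** The server knows $\alpha\in(0,1/2)$, and there is an unknown set $G\subseteq[m]$ with $|G|\ge(1-\alpha)m$. Node $i$ sends $\widehat V_i\in\mathbb O_{d,r}$. For $i\in G$, its columns span a principal $r$-dimensional eigenspace of a symmetric matrix $A_i$. The other responses are arbitrary.

**Assumption 2 (Gap).** $\lambda_r(A)-\lambda_{r+1}(A)\ge\delta>0$.

We work with the projectors $P_i=\widehat V_i\widehat V_i^\top$, so no alignment is needed. To estimate their mean in spectral norm, only the variances of the scalars $u^\top P_iu$ matter. Maximizing this variance over unit vectors $u$ is a quartic problem, which we relax.

Let $\mathcal K$ be the set of positive semidefinite $d^2\times d^2$ matrices $M$ of trace one whose entries $M_{(a,b),(c,e)}$ are invariant under all permutations of the four indices. Each such $M$ defines a linear functional on quartic forms in $u$, by $M[u_au_bu_cu_e]=M_{(a,b),(c,e)}$. These are exactly the functionals that are nonnegative on squares of quadratic forms and satisfy $M[\|u\|^4]=1$. For $d\times d$ matrices, define
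$$
|Y|_M^2=M\big[(u^\top Yu)^2\big],\qquad \nu_S(Y_i)^2=\max_{M\in\mathcal K}\ \operatorname{avg}_S|Y_i-\bar Y_S|_M^2,\qquad \nu=\nu_G .
$$
We call $\nu^2$ the *relaxed variance* of the family. The algorithm has two ingredients.

**Candidate generation.** A filter driven by $\mathcal K$ runs until no weight is left and records every weighted mean it sees. One of these is accurate.

**Candidate selection.** Trimmed means along a few directions identify a nearly best candidate. No bound on the variance is needed.

> **Algorithm 1 (Robust distributed eigenspace estimation).** Input: the responses and $\alpha$.
> 1. $\mathcal L:=\texttt{QuarticFilter}(P_1,\dots,P_m)$ (Section 2.2).
> 2. $\Theta:=\texttt{Select}(\mathcal L;P_1,\dots,P_m;\alpha)$ (Section 2.3).
> 3. Return the top $r$ eigenvectors $\bar V$ of $\Theta$.

**Theorem 1.** *Algorithm 1 is deterministic and runs in time polynomial in $m$ and $d$. Under Assumptions 1 and 2,*
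$$
\operatorname{dist}(\bar V,V)\lesssim E_{\sf oracle}+\frac{E_{\sf high}}{1-2\alpha}+\sigma\sqrt{\frac{\alpha}{1-2\alpha}},\qquad 
\sigma:=\min\Big\{\nu(P_\perp P_iP),\ \frac{\nu(P_\perp E_iP)}\delta\Big\}. \tag{2}
$$
*Moreover, $\sigma^2\le\|P_\perp\bar PP_\perp\|\le4E_{\sf high}$.*

Whenever (1) applies, the bound (2) is at most a constant multiple of it (Remark 2). The factor $\kappa^2$ and the floors $\omega$ and $\log(1/p)/m$ have disappeared. Also, $\sigma^2$ is quadratic in the local errors, whereas the variance bound in [CD22] contains a term linear in their average. The next result shows that (2) is sharp, including as $\alpha\to1/2$.

**Theorem 2.** *Let $0\le a\le b\le1$ and $0<s\le b$. Let $m\ge s^{-2}$ be even, let $\alpha m$ be an integer, and let $d\ge m+r$. For every estimator based on the responses there is an instance satisfying Assumptions 1 and 2, with $E_{\sf oracle}\le a$, $E_{\sf high}\le b^2$ and $\sigma\le s$, on which its error is, with probability at least $1/2$,*
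$$
\gtrsim\min\Big\{1,\ a+\frac{b^2}{1-2\alpha}+s\sqrt{\frac\alpha{1-2\alpha}}\Big\}.
$$

We prove Theorem 1 in the rest of this section. The other theorems are proved in Appendix B.

### 2.1 The relaxed variance

The function $|\cdot|_M$ is a Hilbert seminorm that depends only on the symmetric part of its argument. Hence $\nu_S$ is a seminorm on families of matrices, and replacing $\bar Y_S$ by another center can only increase it. Evaluation at a unit vector $x$ is an element of $\mathcal K$, and for it $|Y|_M=|x^\top Yx|$.

**Lemma 1.**

(a) $|Y|_M^2=\langle M,Y\otimes Y^\top\rangle\le\|Y\|^2$.

(b) $\nu(Y_i)^2\le\|\operatorname{avg}Y_iY_i^\top\|$.

(c) *If $D$ is symmetric, then $\nu(DY_iD)\le\|D\|^2\nu(Y_i)$.*

(d) *If the $Y_i$ are symmetric and $q$ is a probability vector on $S$ with $q_i\le(1+t)/|S|$, then $\|\sum_Sq_iY_i-\bar Y_S\|\le\sqrt t\,\nu_S(Y_i)$.*

*Proof.* Every $M\in\mathcal K$ has nuclear norm one, so $\langle M,B\rangle\le\|B\|$ for all $B$. Together with permutation invariance, this gives (a).

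By Lagrange's identity, $\|u\|^2\|Y^\top u\|^2-(u^\top Yu)^2$ is a sum of squares of quadratic forms. So $|Y|_M^2\le\langle M,I\otimes YY^\top\rangle$, which gives (b).

The functional $f\mapsto M[f(Du)]$ is nonnegative on squares, and its value on $\|u\|^4$ is $|D^2|_M^2\le\|D\|^4$. It therefore equals $tM'$ with $M'\in\mathcal K$ and $0\le t\le\|D\|^4$. This gives (c).

For (d), note that $\operatorname{avg}_S(|S|q_i-1)^2\le t$. Now apply Cauchy–Schwarz to $\operatorname{avg}_S(|S|q_i-1)\,x^\top(Y_i-\bar Y_S)x$ for each unit vector $x$. ∎

### 2.2 The `QuarticFilter` algorithm

> **Algorithm 2: $\texttt{QuarticFilter}(X_1,\dots,X_m)$**, for symmetric $X_i$.
> Start with $w_i=1/m$ and an empty list $\mathcal L$. While $w\neq0$:
> 1. Append $\mu:=\sum_i w_iX_i/\sum_i w_i$ to $\mathcal L$.
> 2. Find $M\in\mathcal K$ attaining at least half the maximum of $\sum_iw_i|X_i-\mu|_M^2$.
> 3. Put $\tau_i:=|X_i-\mu|^2_M$ and $\tau_{\max}:=\max\{\tau_i:w_i>0\}$. If $\tau_{\max}=0$, leave the loop.
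> 4. Replace each $w_i$ by $w_i(1-\tau_i/\tau_{\max})$.
>
> Return $\mathcal L$.

**Remark 1.** Each update sets a weight to zero, so there are at most $m$ passes. Step 2 is a semidefinite program. Taking for $M$ the moments of the uniform law on the sphere shows that its value is at least $\frac2{d(d+2)}\sum_i w_i\|X_i-\mu\|_F^2$. Inverse-polynomial accuracy is therefore enough. We count running time in real arithmetic, with eigendecomposition as a primitive.

**Proposition 1.** *For every $S\subseteq[m]$ with $|S|=(1-\beta)m$ and $\beta<1/2$, some $\mu\in\mathcal L$ satisfies*
$$\|\mu-\bar X_S\|\le3\sqrt{\frac\beta{1-2\beta}}\ \nu_S(X_i).$$

*Proof.* Write $\nu_S=\nu_S(X_i)$. In a given pass, let $g$ and $b$ be the total weights of $S$ and $S^c$. Let $T_g$ and $T_b$ be the sums of $w_i\tau_i$ over these two sets.

Initially $g-b=1-2\beta$. A pass with $T_g<T_b$ increases $g-b$, and so is followed by another pass. Hence there is a first pass with $T_g\ge T_b$, and at its start $g-b\ge1-2\beta$. Fix this pass. Since $b\le\beta$, we also have $b/g\le\beta/(1-\beta)$.

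Let $\mu'$ be the $w$-weighted mean over $S$. Then $g(\mu'-\mu)=-\sum_{S^c}w_i(X_i-\mu)$. By Cauchy–Schwarz, for every $M'\in\mathcal K$,
$$
g^2|\mu'-\mu|_{M'}^2\le b\sum_{i\notin S}w_i|X_i-\mu|_{M'}^2 . \tag{3}
$$
Take $M'=M$, and use $w_i\le1/m$ and $T_b\le T_g$:
$$
T_g=\sum_{i\in S}w_i|X_i-\mu'|_M^2+g|\mu'-\mu|_M^2\le(1-\beta)\nu_S^2+\frac bg\,T_g .
$$
Thus $T_g\le g(1-\beta)\nu_S^2/(1-2\beta)$.

By the choice of $M$, the sum in (3) is at most $2(T_g+T_b)\le4T_g$ for every $M'$. Letting $M'$ range over point evaluations gives
$$
\|\mu'-\mu\|^2\le\frac{4bT_g}{g^2}\le\frac{4\beta}{1-2\beta}\,\nu_S^2 .
$$
Finally, $g\ge1-2\beta$, so Lemma 1(d) applies to $q_i=w_i/g$ with $t=\beta/(1-2\beta)$. This bounds $\|\mu'-\bar X_S\|$ and completes the proof. ∎

### 2.3 The `Select` algorithm

Let $f=\lfloor\alpha m\rfloor$. For a unit vector $x$, let $\operatorname{tm}(x)$ be the average of the numbers $x^\top X_ix$, $i\in[m]$, after the $f$ largest and the $f$ smallest have been deleted.

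> **Algorithm 3: $\texttt{Select}(\mathcal L;X_1,\dots,X_m;\alpha)$.**
> 1. For each pair $\mu,\mu'\in\mathcal L$, compute a unit vector $x$ with $|x^\top(\mu-\mu')x|=\|\mu-\mu'\|$. Let $\mathcal U$ be the set of these vectors.
> 2. Return a minimizer $\Theta\in\mathcal L$ of $D(\mu):=\max_{x\in\mathcal U}|x^\top\mu x-\operatorname{tm}(x)|$.

The following guarantee allows each honest input to contain a remainder that is small only on average. This lets us discard the higher-order terms of the eigenspace perturbation.

**Proposition 2.** *Suppose that $X_i=B_i+R_i$ for $i\in G$, with $B_i$ symmetric, and let $\varrho=\operatorname{avg}\|R_i\|$. The output of Algorithms 2 and 3 satisfies*
$$\|\Theta-\bar B\|\lesssim e:=\sqrt{\alpha/\eta}\ \nu(B_i)+\varrho/\eta .$$

*Proof.* *The list contains a good candidate.* Let $\gamma=\min(\alpha,\eta/4)\le1/6$ and $S=\{i\in G:\|R_i\|\le\varrho/\gamma\}$. By Markov's inequality, $|S|\ge(1-\gamma)|G|$. So $|S|=(1-\beta)m$ with $\beta\le2\alpha$ and $1-2\beta\ge\eta/2$.

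Since $\operatorname{avg}_S\|R_i\|^2\lesssim\varrho^2/\gamma$, parts (a) and (d) of Lemma 1 give
$$
\nu_S(X_i)\lesssim\nu(B_i)+\varrho/\sqrt\gamma,\qquad \|\bar X_S-\bar B\|\lesssim\sqrt\gamma\,\nu(B_i)+\varrho .
$$
As $\alpha/(\eta\gamma)\le2/\eta^2$, Proposition 1 provides $\mu_*\in\mathcal L$ with $\|\mu_*-\bar B\|\lesssim e$.

*The trimmed means are accurate.* Let $k=m-2f\ge\eta m$. At most $f$ inputs are faulty, so the $(f+j)$-th largest of all the values is at most the $j$-th largest honest value. Hence $\operatorname{tm}(x)\le\operatorname{avg}_Jx^\top X_ix$ for some $J\subseteq G$ of size $k$.

We have $|G|/k-1\le2\alpha/\eta$ and $\operatorname{avg}_J\|R_i\|\le\varrho/\eta$. Lemma 1(d) then gives $\operatorname{tm}(x)\le x^\top\bar Bx+\sqrt2\,e$. The lower bound is symmetric.

*Conclusion.* It follows that $D(\mu_*)\lesssim e$. Testing along the vector attached to the pair $(\Theta,\mu_*)$ gives $\|\Theta-\mu_*\|\le D(\Theta)+D(\mu_*)\le2D(\mu_*)$. ∎

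### 2.4 Proof of main theorem

The running time follows from Remark 1. Let $\lambda_\circ=(\lambda_r(A)+\lambda_{r+1}(A))/2$ and $H=|A-\lambda_\circ I|\succeq(\delta/2)I$. Define the linear map
$$
L(E)=\int_0^\infty e^{-tH}P_\perp EP\,e^{-tH}\,dt. \tag{4}
$$
Then $\|L(E)\|\le\|E\|/\delta$, and Lemma 1(c) gives $\nu(L(E_i))\le\nu(P_\perp E_iP)/\delta$.

Take either $F_i=P_\perp P_iP$ or $F_i=L(E_i)$, and set $B_i=P+F_i+F_i^\top$. In both cases Lemma 2 in Appendix A gives
$$
\operatorname{avg}\|P_i-B_i\|\le8E_{\sf high},\qquad\|\bar B-P\|\le E_{\sf oracle}+4E_{\sf high}.
$$
Also $\nu(B_i)=2\nu(F_i)$. By Proposition 2, $\|\Theta-P\|$ is at most a constant times the right side of (2). Lemma 2, applied with $P$ in place of $A$, gives $\operatorname{dist}(\bar V,V)\le2\|\Theta-P\|$.

Finally, Lemmas 1(b) and 2 give
$$\sigma^2\le\|\operatorname{avg}P_\perp P_iPP_iP_\perp\|\le\|P_\perp\bar PP_\perp\|\le4E_{\sf high}.\qquad∎$$

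**Remark 2.** In (1), $\sigma_{\sf CD}^2=\|\bar P-\mu\mu^\top\|$, where $\mu$ is the $d\times r$ average of the aligned honest responses. Hence $\sigma^2_{\sf CD}\ge\lambda_{r+1}(\bar P)$. If $\Pi$ projects onto the top $r$ eigenvectors of $\bar P$, then
$$
\sigma\le\|\bar P^{1/2}P_\perp\|\le\lambda_{r+1}(\bar P)^{1/2}+\|\Pi-P\|\lesssim\sigma_{\sf CD}+E_{\sf oracle}+E_{\sf high}.
$$
Since $\kappa\ge1/2$, the bound (2) implies (1).

## 3 Robust distributed PCA

**Assumption 3 (Subgaussian data).** The set $G$ is fixed. Each $i\in G$ independently draws $n$ i.i.d. copies of a centered vector $X$ with covariance $A$, and $A_i$ is their second moment matrix. For all $u$, $\|\langle X,u\rangle\|_{\psi_2}\le K_0(u^\top Au)^{1/2}$.

The faulty responses may depend on all the data. From now on constants may depend on $K_0$, and $C$ is a sufficiently large such constant. For $p\in(0,1)$ put
$$r_\star=\operatorname{tr}(A)/\|A\|,\qquad \ell=\log(2mn/p),\qquad \rho=r_\star+\ell .$$
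We call $X$ *reflection symmetric* if $(2P-I)X$ has the same law as $X$. Gaussian and elliptical vectors have this property.

**Theorem 3.** *Let Assumptions 1–3 hold and let $n\ge C\kappa^2\rho$. With probability at least $1-p$, the output of Algorithm 1 satisfies*
$$
\operatorname{dist}(\bar V,V)\lesssim\kappa\sqrt{\frac{\rho}{mn}}+\frac{\kappa^2\rho}n+\kappa\sqrt{\frac{\alpha}{(1-2\alpha)n}}\left[1+\Big(\frac{r\rho\ell}m\Big)^{1/4}+\Big(\frac{\rho\ell}m\Big)^{1/2}\right].
$$
*If $X$ is reflection symmetric, the second term may be multiplied by $\min(1,\sqrt{\ell/m})$.*

**Corollary 1.** *Suppose in addition that $X$ is reflection symmetric, $\kappa\lesssim1$, $\alpha\le1/4$ and $m\lesssim rr_\star$. Then*
$$
\operatorname{dist}(\bar V,V)=\tilde O\left(\sqrt{\frac{r_\star}{mn}}+\sqrt{\frac\alpha n}\Big(\frac{rr_\star}m\Big)^{1/4}\right). \tag{5}
$$

The corresponding terms in [CD22, Corollary 1] are $\sqrt{rr_\star/(mn)}$ and $\sqrt\alpha\,(rr_\star/(mn))^{1/4}$. Up to logarithms, we gain a factor $\sqrt r$ in the first and $n^{1/4}$ in the second.

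To see why the relaxed variance matters, take $\kappa\asymp1$ and $r_\star\asymp d$, so that the responses have total variance of order $rd/n$. The $d\times d$ covariance used in [CD22] has norm at least $1/d$ times its trace. The covariance of the vectorized responses has norm at least $1/m$ times its trace. When $m\asymp r\asymp d$, both norms are at least of order $d/n$, whereas the relaxed variance is $\tilde O(\sqrt d/n)$. For constant $\alpha$, the guarantees in this regime compare as follows.

| Estimator | Spectral error bound, up to logarithms |
|---|---|
| [CD22] | at best $(d/n)^{1/4}$ |
| One honest node, or a covariance-based filter | $d^{1/2}/\sqrt n$ |
| Algorithm 1 | $d^{1/4}/\sqrt n$ |
| Unlimited computation (Theorem 4) | $1/\sqrt n$ |

### 3.1 Statistical and computational limits

We first drop the requirement of efficiency. The following estimator clips one-dimensional projections, in the spirit of Huber's estimator and its uniform version [Min18]. Put $h=C\kappa(1+\sqrt{\rho/m})/\sqrt n$, and let $\psi$ clip its argument to $[-h,h]$. Among the $U\in\mathbb O_{d,r}$ within distance $1/8$ of more than half the responses, let $\widehat U$ minimize
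$$
\Phi(U)=\max\Big\{\Big|\frac1m\sum_{i=1}^m\psi(u^\top P_iv)\Big|:\ \|u\|=\|v\|=1,\ v\in\operatorname{span}U,\ u\perp\operatorname{span}U\Big\}.
$$

**Theorem 4.** *Let Assumptions 1–3 hold with $X$ reflection symmetric. Suppose that $\alpha\le1/4$, $n\ge C\kappa^2\rho\ell$ and $m\ge C\log(2/p)$. With probability at least $1-p$,*
$$\operatorname{dist}(\widehat U,V)\lesssim\kappa\sqrt{\frac\rho{mn}}+\frac{\kappa\alpha}{\sqrt n}.$$

Consider Gaussian data with $A=I+VV^\top$, $r\le d/C$ and $n\ge Cd$. By [LW26, Theorem 4.2], every estimator has worst-case Frobenius error $\gtrsim\sqrt{rd/(mn)}+\alpha/\sqrt n$ with constant probability. Dividing by $\sqrt{2r}$ gives the spectral lower bound $\sqrt{d/(mn)}$. The case $r=1$, padded with known spikes, gives $\alpha/\sqrt n$. So Theorem 4 is minimax optimal in this model when $\ell\lesssim d$.

We now turn to the second term of (5), with $r_\star\asymp d$. It is dominated by the first term when $\alpha^2m<1$. The next theorem covers the remaining case.

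**Theorem 5.** *Let $r\le d/2$, $n\ge d$, $\alpha^2m\ge1$ and $\zeta\in(0,1/2]$, and let $D\ge1$ be an integer. There are two laws $\mathbb H_0,\mathbb H_1$ for the $mn$ raw samples with the following properties.*

(a) *Under $\mathbb H_0$, all nodes sample from $N(0,\Sigma_0)$. Under $\mathbb H_1$, with probability at least $1-e^{-\alpha m/6}$, at least $(1-\alpha)m$ nodes sample from $N(0,\Sigma_1)$, where $\Sigma_1$ is random. Both covariances have spectrum in $[1/2,3]$ and gap at least $1$. Their principal eigenspaces are at distance*
$$\gtrsim\sqrt{\frac{\zeta\alpha}{Dn}}\Big(\frac{rd}m\Big)^{1/4}.$$

(b) *Every polynomial $F$ of degree at most $2D$ in the samples satisfies $|\mathbb E_1F-\mathbb E_0F|\le\zeta\sqrt{\operatorname{Var}_0F}$.*

An estimator with error below half the distance in (a) would distinguish the two laws. Part (b), with $D$ polylogarithmic, is the usual low-degree evidence that this cannot be done in polynomial time. It is not an unconditional lower bound for all efficient algorithms.

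## 4 Discussion

Theorems 1 and 2 determine the worst-case error in terms of $E_{\sf oracle}$, $E_{\sf high}$, $\sigma$ and $\alpha$, for every minority of faulty nodes. For well-conditioned Gaussian PCA with $m\le rd$ and $\alpha\le1/4$, each term of our rate is matched, up to logarithms, by a statistical or a low-degree lower bound.

Two questions remain. When $m\gg rd$, our efficient bound contains $\sqrt{\alpha/n}$, while Theorem 4 has $\alpha/\sqrt n$. We do not determine the best efficient rate in that regime. Also, the server solves semidefinite programs over $d^2\times d^2$ matrices, which is impractical for large $d$. The spectral certificate in Lemma 4 suggests that a faster implementation may exist.

## References

- [BB20] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.
- [CBD21] V. Charisopoulos, A. Benson, A. Damle. Communication-efficient distributed eigenspace estimation. SIAM J. Math. Data Sci., 2021.
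- [CD22] V. Charisopoulos, A. Damle. Communication-efficient distributed eigenspace estimation with arbitrary node failures. arXiv:2206.00127.
- [CDMM26] S. Chen, J. Ding, M. Majid, W. McKelvie. Computation-utility-privacy tradeoffs in Bayesian estimation. arXiv:2603.18254.
- [CSS24] H. Chen, D. N. Sridharan, D. Steurer. Outlier-robust mean estimation near the breakdown point via sum-of-squares. arXiv:2411.14305.
- [DHPT24] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.
- [DKK+17] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Being robust (in high dimensions) can be practical. ICML, 2017.
- [FWWZ19] J. Fan, D. Wang, K. Wang, Z. Zhu. Distributed estimation of principal eigenspaces. Ann. Statist., 2019.
- [HSS15] S. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-squares proofs. COLT, 2015.
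- [KL17] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli, 2017.
- [KWB19] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
- [LW26] D. Liu, H. Weng. Robust multi-task learning for principal component analysis. arXiv:2609.20733.
- [Min18] S. Minsker. Uniform bounds for robust mean estimators. arXiv:1812.03523.
- [NGS24] S. Nietert, Z. Goldfeld, S. Shafiee. Robust distribution learning with local and global adversarial corruptions. COLT, 2024.
- [SCV18] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.
- [SV23] A. P. Singh, N. Vaswani. Byzantine-resilient federated PCA and low rank column-wise sensing. arXiv:2309.14512.
- [Tro15] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.
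- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [Yat85] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist., 1985.
- [ZJS22] B. Zhu, J. Jiao, J. Steinhardt. Robust estimation via generalized quasi-gradients. Inf. Inference, 2022.

## A Auxiliary results

The first result is a standard perturbation expansion. We include a proof to show that it needs no smallness condition and no factor of $\kappa$.

**Lemma 2.** *Let Assumption 2 hold and let $E$ be symmetric. Let $P'$ project onto a principal $r$-dimensional eigenspace of $A+E$. Put $\varepsilon=\|E\|/\delta$, $\Delta=P'-P$ and $W=P_\perp P'P$. Then*
$$\|\Delta\|\le2\varepsilon,\qquad\|\Delta-W-W^\top\|\le4\varepsilon^2,\qquad\|W-L(E)\|\le4\varepsilon^2 .$$

*Proof.* If $\varepsilon\le1/2$, the Davis–Kahan theorem gives $\|\Delta\|\le\|E\|/(\delta-\|E\|)\le2\varepsilon$. Otherwise use $\|\Delta\|\le1$.

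The matrix $\Delta-W-W^\top$ is block diagonal, with blocks $-P(I-P')P$ and $P_\perp P'P_\perp$. Each block has norm $\|\Delta\|^2$, which gives the second bound.

Since $P'$ commutes with $A+E$ and $P$ commutes with $A$, we have $\Delta A-A\Delta=EP'-P'E$. Multiplying by $P_\perp$ on the left and by $P$ on the right gives
$$WH+HW=P_\perp(E+E\Delta-\Delta E)P.$$
As $H\succ0$, the unique solution is $W=L(E+E\Delta-\Delta E)$. Hence $\|W-L(E)\|\le2\varepsilon\|\Delta\|$. ∎

We also use three published results. In the first two, $X$ is as in Assumption 3.

**Fact 1** ([KL17]; [Ver18, Exercise 9.2.5]). With probability at least $1-2e^{-t}$, the second moment matrix $\widehat A$ of $k$ independent copies of $X$ satisfies
$$\|\widehat A-A\|\lesssim\|A\|\Big(\sqrt{\frac{r_\star+t}k}+\frac{r_\star+t}k\Big).$$

**Fact 2** (Talagrand's comparison theorem in moment form; [Ver18, Section 8.6]). For every seminorm $\mathsf N$ on $\mathbb R^d$, $\mathbb E\,\mathsf N(X)^4\lesssim\mathbb E\,\mathsf N(g)^4$, where $g\sim N(0,A)$.

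**Fact 3** (Matrix Bernstein inequality; [Tro15, Theorem 7.3.1]). Let $S_1,\dots,S_k$ be i.i.d. centered random matrices. Suppose that $\|S_1\|\le b$, that $\|\mathbb ES_1S_1^\top\|$ and $\|\mathbb ES_1^\top S_1\|$ are at most $v$, and that $\mathbb E\|S_1\|_F^2\le T$. With probability at least $1-e^{-t}$,
$$\Big\|\frac1k\sum_iS_i\Big\|\lesssim\sqrt{\frac{vt'}k}+\frac{bt'}k,\qquad t'=t+\log(4+8T/v).$$
To obtain this form from the cited one, add a rank-one term to one variance proxy so that its norm is exactly $v$.

## B Omitted proofs

### B.1 Proof of Theorem 2

For each of the three terms we construct two admissible instances with identical responses. On one of the two, any estimator errs by at least half the distance between the eigenspaces, with probability at least $1/2$. The theorem follows by choosing the largest term.

We take $\delta=1$ and $r=1$. For general $r$, append a block $I_{r-1}$ to every matrix.

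**The term $a$.** Every node holds $e_1e_1^\top$. Take $A=e_1e_1^\top$ or $A=vv^\top$, where $\operatorname{dist}(v,e_1)=a$. In both instances $\|E_i\|\le a\le b$ and $\sigma=0$.

For the other two terms, split the nodes into groups $S_-,S_0,S_+$ of sizes $\alpha m,\eta m,\alpha m$. In instance $\pm$, the honest set is $S_0\cup S_\pm$.

**The term $s\sqrt{\alpha/\eta}$.** Let $A(t)=e_1e_1^\top+t(e_1e_2^\top+e_2e_1^\top)$, which has gap at least $1$. The three groups hold $A(-t),A(0),A(t)$, with $t=s(1-\alpha)/\sqrt{\alpha\eta}$. In instance $\pm$, let $A=A(\pm x)$, where $x=t\alpha/(1-\alpha)=s\sqrt{\alpha/\eta}$.

Then $E_{\sf oracle}=0$ and $E_{\sf high}=t^2\alpha\eta/(1-\alpha)^2=s^2$. Lemma 1(b) gives $\sigma\le s$. The two leading eigenvectors are at distance $2x/\sqrt{1+4x^2}\gtrsim\min(1,x)$.

**The term $b^2/\eta$.** Let $g>0$ satisfy $g^2=\min\{1/16,\,b^2/(8\eta)\}$. Define
$$
v_\pm=\frac{e_1\pm g^2e_2}{\sqrt{1+g^4}},\qquad y_\pm=\frac{g^2e_1\mp e_2}{\sqrt{1+g^4}},\qquad\lambda=\frac1{1-g^2+g^4}.
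$$
In instance $\pm$, let $A=v_\pm v_\pm^\top$, and let the nodes of $S_\pm$ hold $A$. The faulty group sends $v_\mp$.

Assign to the nodes of $S_0$ the vectors $z_i=e_3,-e_3,e_4,-e_4,\dots$, noting that $|S_0|$ is even. Omitting the subscript $\pm$, give these nodes the errors
$$
E_i=\lambda g\big[(1-g^2)(vz_i^\top+z_iv^\top)+yz_i^\top+z_iy^\top\big].
$$
Then $\|E_i\|\le\sqrt2\lambda g\le2g\le1/2$. Direct multiplication shows that
$$v+g^2y+gz_i=\sqrt{1+g^4}\,e_1+gz_i$$
is an eigenvector of $A+E_i$ with eigenvalue $\lambda\ge1$. It is the leading one, because $\lambda_2(A+E_i)\le1/2$. It is also the same in both instances.

The $E_i$ cancel in pairs, so $E_{\sf oracle}=0$. Also $E_{\sf high}\le8\eta g^2\le b^2$. We have $P_\perp E_iP=cz_iv^\top$ with $0\le c\le1/2$, so Lemma 1(b) gives $\sigma^2\le2c^2/|G|\le1/m\le s^2$. Finally, $\operatorname{dist}(v_+,v_-)=2g^2/(1+g^4)\gtrsim\min(1,b^2/\eta)$. ∎

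### B.2 Proof of Theorem 3

Put $\theta=\kappa\sqrt{\rho/n}$. By assumption, $\theta$ is below any constant we need. By Fact 1 there is a constant $C_0$ such that, for each $i\in G$, the event $\mathcal E_i=\{\|E_i\|\le C_0\delta\theta\}$ fails with probability at most $e^{-3\ell}$.

Let $P_i'=P_i$ on $\mathcal E_i$, and $P_i'=P$ otherwise. These are i.i.d. rank-$r$ projectors with $\|P_i'-P\|\le2C_0\theta\le1/8$. Assume that $1\in G$, and put $Q=\mathbb EP_1'$ and $Y_i=P_i'-Q$.

We first bound the variance for a fixed $M$. The bound is dimension-free and applies to the projector itself, without linearization.

**Lemma 3.** *For every $M\in\mathcal K$, $\ \mathbb E|Y_1|_M^2\lesssim\kappa^2/n$.*

*Proof.* Let $\mathsf N(x)=|xx^\top|_M^{1/2}$. By Cauchy–Schwarz,
$$|xy^\top|_M^2=M[\langle x,u\rangle^2\langle y,u\rangle^2]\le\mathsf N(x)^2\mathsf N(y)^2 .$$
Expanding $(x+y)(x+y)^\top$ now shows that $\mathsf N$ is a seminorm. For $g\sim N(0,\Sigma)$ we have $\mathbb E\,\mathsf N(g)^4=3|\Sigma|_M^2\le3\|\Sigma\|^2$. By Fact 2, for every fixed real matrix $B$,
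$$
\mathbb E\,\mathsf N(BX)^4\lesssim\|B\|^4\|A\|^2. \tag{6}
$$

Let $x$ be the first sample of node $1$, and let $A^\circ=A_1-xx^\top/n$, which is independent of $x$. Let $P^\circ$ be the top-$r$ projector of $A^\circ$ if $\|A^\circ-A\|\le\delta/8$, and let $P^\circ=P$ otherwise. The form $|\cdot|_M^2$ is a sum of squares of linear functionals, so the Efron–Stein inequality gives
$$\mathbb E|Y_1|_M^2\le n\,\mathbb E|P_1'-P^\circ|_M^2 .$$

Let $\mathcal F=\mathcal E_1\cap\{\|x\|^2\le n\delta/16\}$. Using Fact 1 with $k=1$, we get $\mathbb P(\mathcal F^c)\lesssim e^{-3\ell}\le n^{-2}$. By Lemma 1(a), $\mathcal F^c$ contributes $O(n^{-2})$ to the last expectation.

On $\mathcal F$, both $A_1$ and $A^\circ$ are within $\delta/8$ of $A$. Each has exactly $r$ eigenvalues above $\lambda_\circ$, and none within $\delta/4$ of it. Let $R_t=(A^\circ-(\lambda_\circ+\mathrm it)I)^{-1}$. This is a complex symmetric matrix with $\|R_t\|^2\le(\delta^2/16+t^2)^{-1}$.

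The identity $\int_{\mathbb R}\operatorname{Re}(z-\mathrm it)^{-1}dt=\pi\operatorname{sign}z$, valid for real $z\ne0$, and the Sherman–Morrison formula give
$$
P_1'-P^\circ=-\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\frac{(R_tx)(R_tx)^\top}{n+x^\top R_tx}\,dt .
$$
The denominator has modulus at least $n/2$. Hence, on $\mathcal F$,
$$
|P_1'-P^\circ|_M\le\frac1{\pi n}\int_{\mathbb R}\big(\mathsf N(\operatorname{Re}R_t\,x)+\mathsf N(\operatorname{Im}R_t\,x)\big)^2dt .
$$
Condition on any $A^\circ$ with $\|A^\circ-A\|\le\delta/8$. By Minkowski's inequality and (6), the right side has $L^2$ norm at most of order
$$\frac{\|A\|}n\int_{\mathbb R}\frac{dt}{\delta^2/16+t^2}\lesssim\frac\kappa n.$$
Since $\kappa\ge1$, we conclude that $\mathbb E|P_1'-P^\circ|_M^2\lesssim\kappa^2/n^2$. ∎

Taking point evaluations for $M$ and polarizing, we obtain
$$
\mathbb E(x^\top Y_1y)^2\lesssim\kappa^2/n\qquad\text{for all unit vectors }x,y. \tag{7}
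$$

**Lemma 4.** *With probability at least $1-e^{-3\ell}$,*
$$\nu(P_i')^2\lesssim\frac{\kappa^2}n\Big(1+\sqrt{\frac{r\rho\ell}m}+\frac{\rho\ell}m\Big).$$

*Proof.* Let $\Pi$ be the top-$r$ projector of $Q$, and let $\Pi_\perp=I-\Pi$. Then $\Pi_\perp Q\Pi=0$, and Lemma 2 gives $\|P_i'-\Pi\|\le1/2$. Define
$$Z_i=(I+\Pi_\perp)Y_i\Pi+\Pi_\perp Y_i\Pi_\perp .$$
The symmetric part of $Z_i$ is $Y_i$, so $|Y_i|_M^2=\langle M,Z_i\otimes Z_i^\top\rangle$. Also $\|Z_i\|\lesssim\theta$. Since $P_i'-P$ has rank at most $2r$, Jensen's inequality gives $\|Z_i\|_F^2\lesssim r\theta^2$.

The purpose of passing to $Z_i$ is that its second moment on one side involves $r$ rather than $r_\star$. Dropping the index,
$$ZZ^\top=(I+\Pi_\perp)Y\Pi Y(I+\Pi_\perp)+(\Pi_\perp Y\Pi_\perp)^2 .$$
Summing (7) over an orthonormal basis of the range of $\Pi$ gives $\|\mathbb EY\Pi Y\|\lesssim r\kappa^2/n$.

Next let $\Gamma=\Pi_\perp P'\Pi_\perp$. Since $0\preceq\Gamma\preceq I/2$,
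$$\Gamma^2\preceq\Gamma-\Gamma^2=\Pi_\perp P'\Pi P'\Pi_\perp=\Pi_\perp Y\Pi Y\Pi_\perp .$$
Moreover $\mathbb E(\Pi_\perp Y\Pi_\perp)^2=\mathbb E(\Gamma-\mathbb E\Gamma)^2\preceq\mathbb E\Gamma^2$. Therefore $\|\mathbb EZZ^\top\|\lesssim r\kappa^2/n$.

Now let $S_i=Z_i\otimes Z_i^\top-\mathbb E[Z\otimes Z^\top]$. Then
$$\mathbb ES_iS_i^\top\preceq\mathbb E[ZZ^\top\otimes Z^\top Z]\preceq O(\theta^2)\,\mathbb E[ZZ^\top]\otimes I,$$
and the same holds for $\mathbb ES_i^\top S_i$ with the two factors exchanged. So Fact 3 applies with
$$b\asymp\theta^2,\qquad v\asymp\theta^2r\kappa^2/n,\qquad T\asymp r^2\theta^4.$$
As $r\le\kappa r_\star\le n$, we have $T/v\asymp r\rho\le n^2$. Thus, with the stated probability,
$$\|\bar S\|\lesssim\frac{\kappa^2}n\Big(\sqrt{\frac{r\rho\ell}m}+\frac{\rho\ell}m\Big).$$
Finally, $\nu(P_i')^2\le\max_M\mathbb E|Y_1|_M^2+\|\bar S\|$, and Lemma 3 completes the proof. ∎

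*Proof of Theorem 3.* We intersect at most $m+3$ events, each failing with probability at most $e^{-3\ell}$. The total failure probability is at most $p/(2m)$.

Suppose that all the $\mathcal E_i$ hold, so that $P_i=P_i'$, and that the bound of Lemma 4 holds. Suppose also that $E_{\sf oracle}\lesssim\theta/\sqrt m$, which is Fact 1 for the pooled honest sample. Proposition 2, with $B_i=P_i$ and $R_i=0$, bounds $\|\Theta-\bar P\|$ by the third term in the theorem. Lemma 2 gives $\|\bar P-P\|\lesssim\theta/\sqrt m+\theta^2$ and $\operatorname{dist}(\bar V,V)\le2\|\Theta-P\|$. This proves the first claim.

Now let $X$ be reflection symmetric, and put $J=2P-I$. Then $JE_iJ$ has the law of $E_i$, and $\mathcal E_i$ is invariant under this map. So $JQJ=Q$, that is, $Q$ commutes with $P$. Since $\|Q-P\|\le1/8$, the top-$r$ projector of $Q$ is $P$, with gap at least $3/4$. By Lemma 2, $\operatorname{dist}(\bar V,V)\le3\|\Theta-Q\|$.

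Let $R_i'=(P_i-P-L(E_i)-L(E_i)^\top)\mathbf 1_{\mathcal E_i}$. It has norm $O(\theta^2)$ and rank at most $4r$. Because $L(JEJ)=-L(E)$, we have $\mathbb ER_i'=Q-P$. Bounding $\operatorname{avg}R_i'-\mathbb ER_1'$ by Fact 3, or trivially by $O(\theta^2)$, gives
$$
\|\operatorname{avg}P_i'-Q\|\lesssim\frac\theta{\sqrt m}+\theta^2\min\big(1,\sqrt{\ell/m}\big). \tag{8}
$$
This proves the second claim. ∎

### B.3 Proof of Theorem 4

We keep the notation of Section B.2 and put $W_i=P_\perp P_i'P=P_\perp Y_iP$. By reflection symmetry, $W_i$ and $-W_i$ have the same law.

Here $\theta\sqrt\ell\le1$, so (8) gives $\|\bar W\|\lesssim\theta/\sqrt m$ with probability at least $1-1/m$. As $\|\bar W\|\lesssim\theta$ always, $\mathbb E\|\bar W\|\lesssim\theta/\sqrt m$. Define
$$
\Omega=\sup_{0\le t\le h,\ \|x\|,\|y\|\le1}\big|\operatorname{avg}\psi(t+x^\top W_iy)-\mathbb E\psi(t+x^\top W_1y)\big| .
$$
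Symmetrization and the contraction principle give $\mathbb E\Omega\le4(h/\sqrt{|G|}+\mathbb E\|\bar W\|)$. By the bounded differences inequality, with probability at least $1-p/2$,
$$
\Omega\lesssim\frac\theta{\sqrt m}+h\sqrt{\frac{\log(2/p)}m}.
$$
The implied constant does not depend on $C$. So for $C$ large we have $\Omega\le h/20$, and also $\Omega\lesssim\theta/\sqrt m$. We work on this event intersected with all the $\mathcal E_i$.

The matrix $V$ is feasible. Since $\psi$ is odd, $\mathbb E\psi(x^\top W_1y)=0$, and so
$$\Phi(\widehat U)\le\Phi(V)\le\Omega+\alpha h .$$
Every feasible point is within $1/8$ of an honest response. Hence $\varepsilon:=\operatorname{dist}(\widehat U,V)\le1/4$.

Suppose that $\varepsilon=\sin\phi>0$. The principal vectors for the angle $\phi$ provide unit vectors $v_0\in\operatorname{span}V$ and $u_0\perp\operatorname{span}V$ such that
$$v=\cos\phi\,v_0+\sin\phi\,u_0\in\operatorname{span}\widehat U,\qquad u=\sin\phi\,v_0-\cos\phi\,u_0\perp\operatorname{span}\widehat U .$$
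For $i\in G$, put $\xi_i=-\cos(2\phi)\,u_0^\top W_iv_0$. Since $\|P_i-P\|\le1/8$,
$$
u^\top P_iv=\sin\phi\cos\phi\,(v_0^\top P_iv_0-u_0^\top P_iu_0)+\xi_i\ge t+\xi_i,\qquad t:=\min(\varepsilon/2,\,0.9h).
$$

For fixed $x,y$ in the unit ball, the variable $\xi=x^\top W_1y$ is symmetric. By (7) and Chebyshev's inequality, $\mathbb P(|\xi|\le h/10)\ge0.99$. Hence, for every fixed $t\in[0,0.9h]$,
$$\mathbb E\psi(t+\xi)=\mathbb E[\psi(t+\xi)-\psi(\xi)]\ge0.99\,t .$$
By the monotonicity of $\psi$ and the definition of $\Omega$, it follows that $\Phi(\widehat U)\ge0.74\,t-\Omega-\alpha h$.

Comparing the two bounds on $\Phi(\widehat U)$ gives $0.74\,t\le2\Omega+2\alpha h\le0.6h$. This forces $t=\varepsilon/2$. Therefore $\varepsilon\lesssim\Omega+\alpha h\lesssim\theta/\sqrt m+\kappa\alpha/\sqrt n$. ∎

### B.4 Proof of Theorem 5

Put $q=d-r$, $\beta=\alpha/2$ and $y=D/\sqrt{rq}$. Define $\lambda>0$ by
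$$n\lambda^2y=\frac\zeta{\alpha\sqrt m}\le\frac12 .$$
Since $n\ge d$, we have $\lambda\le1/2$. Let $\Sigma_0=\operatorname{diag}(2I_r,I_q)$.

Under $\mathbb H_1$, draw $v$ uniformly from $\{\pm r^{-1/2}\}^r\times\{0\}^q$ and $u$ uniformly from $\{0\}^r\times\{\pm q^{-1/2}\}^q$. Draw independent $b_i\sim\operatorname{Bernoulli}(\beta)$, and set $s_i=\lambda(\beta-b_i)$. Node $i$ samples from the centered Gaussian law with covariance
$$\Sigma_0^{1/2}\big(I+s_i(uv^\top+vu^\top)\big)\Sigma_0^{1/2}=\Sigma_0+\sqrt2\,s_i(uv^\top+vu^\top).$$

**Part (a).** The nodes with $b_i=0$ share a covariance $\Sigma_1$. The Chernoff bound gives $\mathbb P(\sum_i b_i>\alpha m)\le e^{-\alpha m/6}$.

The matrix $\Sigma_1$ differs from $\Sigma_0$ only on the span of $u$ and $v$, where its eigenvalues are $3/2\pm\sqrt{1/4+2\beta^2\lambda^2}$. Its principal eigenspace is rotated by the angle $\phi$ with $\tan2\phi=2\sqrt2\beta\lambda$. Now (a) follows from $q\ge d/2$ and
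$$\beta\lambda=\frac12\sqrt{\frac{\zeta\alpha}{Dn}}\Big(\frac{rq}m\Big)^{1/4}\le\frac18 .$$

**Part (b).** Multiply all samples by $\Sigma_0^{-1/2}$, which preserves degrees. For symmetric $\Delta$ with $\|\Delta\|<1$, let $\Lambda_\Delta$ be the likelihood ratio of $N(0,I+\Delta)$ to $N(0,I)$. A Gaussian integral gives
$$\mathbb E_0[\Lambda_\Delta\Lambda_{\Delta'}]=\det(I-\Delta\Delta')^{-1/2}.$$

The Hermite generating function $e^{\langle t,X\rangle-\|t\|^2/2}$ has mean $e^{t^\top\Delta t/2}$ under $N(0,I+\Delta)$. So $\Lambda_\Delta$ has no Hermite components of odd degree, and its component of degree $2k$ is homogeneous of degree $k$ in $\Delta$. The inner product of the degree-$2k$ components of $\Lambda_\Delta$ and $\Lambda_{\Delta'}$ is therefore the coefficient of $z^k$ in $\det(I-z\Delta\Delta')^{-1/2}$.

Apply this to the whole data set, with $\Delta$ block diagonal, for two independent draws $(u,v,s)$ and $(u',v',s')$. With $x=\langle u,u'\rangle\langle v,v'\rangle$,
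$$\det(I-z\Delta\Delta')^{-1/2}=\prod_{i=1}^m(1-zs_is_i'x)^{-n}.$$
Let $\Lambda^{\le2D}$ be the projection of $d\mathbb H_1/d\mathbb H_0$ onto polynomials of degree at most $2D$. Since $\mathbb Es_i=0$,
$$
\mathbb E_0(\Lambda^{\le2D})^2=\sum_{k\le D}c_k\,\mathbb Ex^k,\qquad\text{where}\quad\sum_kc_kz^k=\Big(1+\sum_{k\ge2}\binom{n+k-1}k(\mathbb Es_1^k)^2z^k\Big)^m .
$$

All the $c_k$ are nonnegative. The odd moments of $x$ vanish. For even $k$ with $2\le k\le D$, the moment bound for Rademacher sums gives $\mathbb Ex^k\le(k/\sqrt{rq})^k\le y^k$. Also $\binom{n+k-1}k\le n^k$, and $|\mathbb Es_1^k|\le\beta\lambda^k$ for $k\ge2$. Hence
$$
\mathbb E_0(\Lambda^{\le2D})^2\le\Big(1+\beta^2\sum_{k\ge2}(n\lambda^2y)^k\Big)^m\le\Big(1+\frac{\zeta^2}{2m}\Big)^m\le1+\zeta^2 .
$$
Finally, $\mathbb E_1F-\mathbb E_0F=\mathbb E_0[(\Lambda^{\le2D}-1)(F-\mathbb E_0F)]$, and Cauchy–Schwarz gives (b). ∎
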